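# Non-Reciprocal Binding: Time-Averaged Mean-Field Dynamics from Every Initial State in Sparse Random Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$ finite-state units, updated synchronously, each reading only a fixed number of randomly chosen inputs. The mean-field recursion for such networks is classically derived for short times and for initial states independent of the wiring. We prove that, with high probability as $L\to\infty$, it holds on time average along **every** orbit, over **every** sufficiently long horizon, for arbitrary i.i.d. local rules.

We apply this to multi-modal memories in which each modality samples from its own softmax and reads $D\ge3$ others. The banks are independent and Gaussian, with $K$ prototypes in dimension $d\ge C\log K$, the inverse temperature is at least $1$, and all parameters except $L$ are fixed. Nearly coherent states then persist for exponential time, while every chimera yields to an arbitrarily weak cue given at a random time. With hard attention, the latter fails on every large undirected cubic graph.

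## 1 · THE PROBLEM

### Chimeric States Without a Global Energy

Agliari, Barra, Ladiana and Lepre [1] study $L$ modalities that each select one of $K$ prototypes. They call a state **chimeric** when the selections disagree, and they trace such states to the use of separate softmaxes. Their remedy is a single softmax fed by all modalities, whose convergence follows from a global energy.

This leaves a basic question open. If every modality keeps its own softmax and listens to only a few others, with no energy to descend, **must some chimeras be stable?**

An answer has to control all $K^L$ states for unbounded times. For sparse one-way wiring, the standard tool is the mean-field recursion of Derrida and Pomeau [2] and of Derrida, Gardner and Zippelius [3]. Its derivation needs an initial state independent of the wiring, and a time short enough that the ancestors of a unit form a tree [4]. Neither condition is available on an attractor, where the recursion has been used as an ansatz [5].

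**Earlier work.** The idea that asymmetric couplings destroy spurious states goes back to [6, 7]. Direction alone is not enough, since directed consensus dynamics can have non-consensus attractors [8]. Rigorous results cover:

- a particular monotone process on sparse random digraphs, for long times [9];
- wiring-dependent initial states, when the degree diverges [10];
- majority dynamics on expanders, given enough initial bias [11];
- plurality dynamics whose inputs are redrawn at every step [12, 13].

To our knowledge, no earlier theorem justifies the recursion for general rules at bounded degree, for all initial states and unbounded times. Theorem 1 does so on time average, for synchronous finite-state networks. Theorem 2 then answers the question for sampled and hard attention with independent Gaussian banks.

## 2 · THE SOLUTION

### Sparse One-Way Attention

Each modality $a\in[L]$ draws **inputs** $a_1,\dots,a_D$ independently and uniformly from $[L]$, once and for all. It owns keys $k^{(a)}_1,\dots,k^{(a)}_K\in\mathbb R^d$ and holds a label $x_a(t)\in[K]$. All modalities update simultaneously and independently:

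$$z^{(a)}=\frac1D\sum_{i=1}^D k^{(a)}_{x_{a_i}(t)},\qquad \Pr\big(x_a(t+1)=\mu\big)\propto\exp\big(\beta\langle z^{(a)},k^{(a)}_\mu\rangle\big).\tag{1}$$

The case $\beta=\infty$ is deterministic hard attention.

**General networks.** Fix a finite set $S$ with $q=|S|\ge2$, and fix $D\ge1$. Identify each state with a vertex of the simplex $\mathcal P(S)\subset\mathbb R^S$. A **rule** is a map $f:S^D\to\mathcal P(S)$, extended multilinearly to $\mathcal P(S)^D$. The rules form a compact set $\mathcal F$.

Let $\Lambda$ be any probability law on $\mathcal F$. Give the units inputs as above, and i.i.d. rules $f_a\sim\Lambda$ independent of the wiring. The dynamics draws

$$x_a(t+1)\sim f_a\big(x_{a_1}(t),\dots,x_{a_D}(t)\big)$$

independently over $a$. Deterministic rules are allowed. The empirical state and the **mean-field map** are

$$\rho(t)=\frac1L\sum_a x_a(t),\qquad \Phi(\rho)=\int f(\rho,\dots,\rho)\,\Lambda(df).$$

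## 3 · THEORY

### Every Orbit Follows the Recursion on Average

**Theorem 1 — Mean-Field Dynamics from Every Initial State**

*Fix $S,D,\Lambda$. For every $\varepsilon>0$ there is $T_0$ such that, with probability tending to $1$ as $L\to\infty$, the network satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\big\|\rho(t+1)-\Phi(\rho(t))\big\|_1\le\varepsilon\qquad\text{for all }x(0)\in S^L\text{ and all }T\ge T_0 .$$

*The expectation is over the update noise only.*

The initial state may depend on the network, and $T$ may be arbitrarily large compared with $L$.

Exceptional times cannot be avoided. Take $D=1$, let each unit copy its input, and mark the units that nobody reads. The marked fraction falls from about $1/e$ to $0$ in one step, although $\Phi$ is the identity.

**Key idea.** We compress an orbit into finitely many probability profiles and show that the profiles obey the dynamics. We then restart the network from independent samples of the profiles. This produces so many trajectories that a random network can accommodate them only if their statistics are mean-field.

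Lemma 1 is a directed, dynamical form of the first-moment entropy inequalities of Bowen [14] and of Backhausz and Szegedy [15]. The compression uses the energy-increment idea behind strong regularity lemmas [16].

We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We will use the standard bound, valid for every event $B$,

$$Q(B)\log\frac1{R(B)}\le \mathrm{KL}(Q\|R)+\log2 .\tag{2}$$

### Typical Networks

Let $A=S^{k+1}$, and let $g$ be continuous on $A\times\mathcal F\times A^D$. For $y\in A^L$ with empirical law $\pi_y$, define

$$W_g(y)=\sum_a\Big[g(y_a,f_a,y_{a_1},\dots,y_{a_D})-\log\int e^{g(y_a,\cdot)}\,d(\Lambda\otimes\pi_y^{\otimes D})\Big],$$

$$Z_g=\sum_{y\in A^L}e^{W_g(y)-LH(\pi_y)} .$$

For fixed $y$, the tuples $(f_a,y_{a_1},\dots,y_{a_D})$ are independent with law $\Lambda\otimes\pi_y^{\otimes D}$, so $e^{W_g(y)}$ has mean $1$. There are at most $(L+1)^{|A|}$ empirical laws $\pi$, each shared by at most $e^{LH(\pi)}$ labelings. Hence $Z_g$ has mean at most $(L+1)^{|A|}$.

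Consider the following conditions, for each $k\ge1$ and each $g$ in a countable dense set.

- **(N1)** $\log Z_g\le\sqrt L$.
- **(N2)** For all but $L^{3/2}$ ordered pairs of units, no unit occurs twice in their two depth-$k$ input trees taken together.
- **(N3)** $\sum_b\deg(b)^2\le(D+1)^2L$, where $\deg(b)=\#\{(a,i):a_i=b\}$.

Each holds with probability tending to $1$. For (N1), use Markov's inequality. In (N2), the expected number of exceptional pairs is $O(L)$. The sum in (N3) has mean $(D^2+D)L+O(1)$ and variance $O(L)$.

Enumerate these conditions. Call a network **typical** if it satisfies the first $j_L$ of them, where $j_L\to\infty$ slowly enough that this has probability tending to $1$.

### An Entropy Inequality

Take typical networks with $L\to\infty$. Start the dynamics from independent states $x_a(0)\sim r_a$, where the laws $r_a$ may depend on the network in any way. Record for each unit its trajectory on $\{0,\dots,k\}$, its rule, and the trajectories of its inputs.

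By (N2), the empirical average of any continuous function of these records has vanishing variance. Along a subsequence, their empirical law therefore converges in probability to a deterministic law $Q$ of a tuple $(X,f,X_1,\dots,X_D)$. We may also assume $L^{-1}\sum_aH(r_a)\to h$. We call $Q$ a **local limit**.

Let $\pi$ be the law of $X$, and let $Q_{\rm in}$ be the law of $(f,X_1,\dots,X_D)$. Given $f$ and all $D+1$ trajectories up to time $t$, the state $X(t+1)$ has law $f(X_1(t),\dots,X_D(t))$. This holds for a uniformly chosen unit at finite $L$, and it passes to the limit by continuity.

**Lemma 1 — The Cost of Correlated Inputs**

*Every local limit satisfies*

$$\mathrm{KL}\big(Q_{\rm in}\,\|\,\Lambda\otimes\pi^{\otimes D}\big)\le H\big(X(0)\mid X(1),\dots,X(k)\big)-h .$$

*Proof.* Let $\mathbf X\in A^L$ collect all trajectories. The Gibbs variational principle and (N1) give

$$H(\mathbf X)+\mathbb E\big[W_g(\mathbf X)-LH(\pi_{\mathbf X})\big]\le\log Z_g\le\sqrt L .$$

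By the chain rule, $H(\mathbf X)/L\to h+\sigma$, where $\sigma=\sum_{t<k}\mathbb E_QH\big(f(X_1(t),\dots,X_D(t))\big)$. Therefore

$$h+\sigma+\mathbb E_Q\Big[g-\log\int e^{g(X,\cdot)}\,d(\Lambda\otimes\pi^{\otimes D})\Big]\le H(X).$$

Take the supremum over $g$, applying the Donsker–Varadhan formula for each value of $X$. The expectation becomes

$$I(X;f,X_1,\dots,X_D)+\mathrm{KL}(Q_{\rm in}\|\Lambda\otimes\pi^{\otimes D}).$$

The relative entropy is thus at most $H(X\mid f,X_1,\dots,X_D)-\sigma-h$. Finally,

$$H(X\mid f,X_1,\dots,X_D)\le H\big(X(0)\mid X(1),\dots,X(k)\big)+\sum_{t<k}H\big(X(t+1)\mid f,X_1(t),\dots,X_D(t)\big),$$

and the last sum equals $\sigma$. ∎

### Proof of Theorem 1

It suffices to find one horizon $T$ for which the bound holds with $\varepsilon/2$, for all large typical networks and all initial states. A longer horizon $T'$ is then cut into blocks of length $T$ using the Markov property. The remainder contributes at most $2T/T'$.

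Suppose that no $T$ works. Then for each $T$ there is a local limit $Q=Q^T$, with $k=T$ and deterministic initial states, in which the laws $\rho_t$ of $X(t)$ satisfy

$$\frac1T\sum_{t<T}\|\rho_{t+1}-\Phi(\rho_t)\|_1\ge\varepsilon/2 .\tag{3}$$

Put $R=\Lambda\otimes\pi^{\otimes D}$. Lemma 1 gives a bound independent of $T$:

$$\mathrm{KL}(Q_{\rm in}\|R)\le\log q .\tag{4}$$

Below, $o(1)$ refers to $T\to\infty$ with the other parameters fixed.

**Step 1: Compress the trajectory.** View $X$ as a vector, with inner product

$$\langle u,v\rangle=\frac1T\sum_{t=0}^Tu(t)\cdot v(t).$$

Let $e_T(m)$ be the minimum of $\mathbb E\|X-C\|^2$ over random vectors $C$ with at most $m$ values, coupled to $X$ in any way. Replacing $C$ by its value nearest to $X$, and then by a conditional mean, cannot increase the error. So the minimum is attained by $\mathbb E[X\mid\theta]$ for some function $\theta$ of $X$ with at most $m$ values.

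Pass to a subsequence of $T$ along which $e_T(m)\to e(m)$ for every $m$. The numbers $e(m)$ decrease to a limit $e_\infty$. Given $\zeta,\eta>0$, choose $m_0,m_1$ with

$$e(m_0)\le e_\infty+\zeta,\qquad e(m_1)\le e_\infty+\eta .$$

Let $\theta_0,\theta_1$ be the corresponding optimal functions. Set

$$\theta=(\theta_0,\theta_1),\qquad p^\circ=\mathbb E[X\mid\theta_0],\qquad p=\mathbb E[X\mid\theta].$$

We call $p$ the **profile** of $X$. It takes at most $m=m_0m_1$ values, and each $p(t)$ is a probability vector. By Pythagoras,

$$\mathbb E\|p-p^\circ\|^2\le e_T(m_0)-e_T(m)\le\zeta+o(1).\tag{5}$$

For fixed $M$, uniformly over sets $\mathcal Z$ of at most $M$ vectors in the unit ball,

$$\mathbb E\max_{z\in\mathcal Z}|\langle X-p,z\rangle|\le\sqrt\eta+o(1).\tag{6}$$

To see this, let $V\in\pm\mathcal Z$ maximize $\langle X-p,V\rangle$, and put $p'=\mathbb E[X\mid\theta,V]$. The left side of (6) equals $\mathbb E\langle p'-p,V\rangle$. Moreover, $\mathbb E\|p'-p\|^2\le e_T(m_1)-e_T(2mM)\le\eta+o(1)$.

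**Step 2: Profiles obey the dynamics.** Let $p_i$ be the profile of $X_i$, computed by the same function as $p$. It is defined almost surely, by (4). Put $F(0)=\bar F(0)=p(0)$ and

$$F(t+1)=f(X_1(t),\dots,X_D(t)),\qquad \bar F(t+1)=f(p_1(t),\dots,p_D(t)).$$

We claim that

$$\mathbb E_Q\|p-\bar F\|^2\le\omega(\eta)+o(1),\tag{7}$$

where the function $\omega$ depends only on $q$ and $D$, and $\omega(\eta)\to0$ as $\eta\to0$.

Fix $\gamma>0$ and round $f$ to a finite net of $\mathcal F$. This places $p-\bar F$ within distance $\gamma$ of a deterministic set $\mathcal Z$, whose size is bounded by some $M$ independent of $T$. Each $z\in\mathcal Z$ has $z(0)=0$, and each $z(t)$ is a difference of probability vectors. In particular $\|z\|\le\sqrt2$. Then

$$\|p-\bar F\|^2\le\sqrt2\,\gamma+\max_z|\langle p-X,z\rangle|+\max_z|\langle X-F,z\rangle|+\max_z|\langle F-\bar F,z\rangle| .$$

The first maximum has mean at most $\sqrt{2\eta}+o(1)$, by (6).

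For fixed $z$, the quantity $\langle X-F,z\rangle$ is an average of $T$ martingale differences bounded by $2$. The second maximum thus has mean at most $2M/\sqrt T$.

Call the third maximum $\Psi$. It is at most $2$ and depends only on $(f,X_1,\dots,X_D)$. Multilinearity gives $\langle F-\bar F,z\rangle=\sum_i\langle X_i-p_i,z_i\rangle$, where $z_i(T)=0$ and

$$z_i(t)_s=z(t+1)\cdot f\big(p_1(t),\dots,p_{i-1}(t),s,X_{i+1}(t),\dots,X_D(t)\big),\qquad s\in S .$$

The vector $z_i$ has norm at most $\sqrt q$ and does not involve $X_i$. Under the product law $R$, condition on everything except $X_i$ and apply (6). This yields $\mathbb E_R\Psi\le D\sqrt{q\eta}+o(1)$.

The event $B=\{\Psi>\eta^{1/4}\}$ therefore has $R(B)\le D\sqrt q\,\eta^{1/4}+o(1)$. For small $\eta$, (2) and (4) give

$$\mathbb E_Q\Psi\le\eta^{1/4}+\frac{2\log(2q)}{\log\big(1/(D\sqrt q\,\eta^{1/4})\big)}+o(1).$$

Taking $\gamma=\eta$ proves (7).

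Define $\delta_t=\mathbb E_Q\,\mathrm{TV}\big(p(t+1),\bar F(t+1)\big)$. By (7), the average of $\delta_t$ over $t<T$ is at most $\sqrt{q\,\omega(\eta)}+o(1)$.

**Step 3: Restart from the profiles.** Fix $k\ge1$ and take $T>k$. Return to the networks defining $Q^T$. On each one, choose a realization of the trajectories so that the empirical laws converge to $Q^T$. Let $p^a$ be the profile of unit $a$'s trajectory. Trajectories outside the support of $\pi$ receive any fixed profile.

For $t\le T-k$, run the dynamics afresh for $k$ steps on the same network, from **independent** states $\xi_a(0)\sim p^a(t)$. Take a local limit of this new run, with central trajectory $\xi$. Here $\xi(0)\sim\rho_t$ and $h=\mathbb EH(p(t))$. Lemma 1, data processing and Pinsker's inequality give

$$\tfrac12\big\|\mathrm{law}(\xi(1))-\Phi(\rho_t)\big\|_1^2\le H\big(\xi(0)\mid\xi(1),\dots,\xi(k)\big)-\mathbb EH(p(t)).\tag{8}$$

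We now approximate the law of $\xi$. Suppose that no unit repeats in the depth-$k$ input tree of $a$. Then $\xi_a(j)$ depends only on the random choices made at time $j-i$ by the units at depth $i$, for $0\le i\le j$. These sets of choices are disjoint for different $j$, so $\xi_a(0),\dots,\xi_a(k)$ are independent.

The $D$ input subtrees are also disjoint. Writing $r_a(j)$ for the law of $\xi_a(j)$, we get $r_a(j+1)=f_a(r_{a_1}(j),\dots,r_{a_D}(j))$ for $j<k$. Hence

$$\begin{aligned}\mathrm{TV}\big(r_a(j+1),p^a(t+j+1)\big)\le{}&\sum_i\mathrm{TV}\big(r_{a_i}(j),p^{a_i}(t+j)\big)\\&+\mathrm{TV}\big(f_a(p^{a_1}(t+j),\dots,p^{a_D}(t+j)),\,p^a(t+j+1)\big).\end{aligned}$$

Average over $a$, using (N2), (N3) and Cauchy–Schwarz. As $L\to\infty$, the mean of $\mathrm{TV}(r_a(j),p^a(t+j))$ has upper limit at most $b_j$, where

$$b_0=0,\qquad b_{j+1}=(D+1)\sqrt{b_j}+\delta_{t+j}.$$

Let $Y(0),\dots,Y(T)$ be conditionally independent given $\theta$, with $Y(t)\sim p(t)$. We have shown that the laws of $\xi$ and $(Y(t),\dots,Y(t+k))$ differ by at most $b_1+\dots+b_k$ in total variation.

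By Step 2 and Jensen's inequality, the average of this bound over $t$ vanishes when $T\to\infty$ and then $\eta\to0$, with $k$ fixed. Conditional entropy is uniformly continuous on $\mathcal P(S^{k+1})$, and $Y(t+1)\sim\rho_{t+1}$. Up to an error whose average vanishes in the same limit, (8) therefore becomes

$$\tfrac12\|\rho_{t+1}-\Phi(\rho_t)\|_1^2\le H\big(Y(t)\mid Y(t+1),\dots,Y(t+k)\big)-\mathbb EH(p(t)).\tag{9}$$

**Step 4: Profiles carry little information per step.** Let $J\subset\{0,\dots,T-k\}$ consist of $k+1$ consecutive times. Conditioning reduces entropy, so the chain rule gives

$$\sum_{t\in J}H\big(Y(t)\mid Y(t+1),\dots,Y(t+k)\big)\le H\big((Y(t))_{t\in J}\big)\le\log m_0+\sum_{t\in J}\mathbb EH(p^\circ(t)).$$

The last inequality conditions on $\theta_0$ and uses $\mathbb E[p\mid\theta_0]=p^\circ$.

Sum over disjoint blocks $J$ covering all but $O(k)$ times. The right side of (9) has average at most

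$$\frac{\log m_0}{k+1}+\frac1T\sum_t\mathbb E\big[H(p^\circ(t))-H(p(t))\big]+o(1).$$

By (5) and uniform continuity of $H$, the middle term is at most $\omega'(\zeta)+o(1)$. Here $\omega'$ depends only on $q$, and $\omega'(\zeta)\to0$ as $\zeta\to0$.

Let $T\to\infty$, then $\eta\to0$, then $k\to\infty$, and finally $\zeta\to0$. Since $m_0$ depends only on $\zeta$, all the bounds vanish. The average of $\|\rho_{t+1}-\Phi(\rho_t)\|_1^2$ therefore tends to $0$, contradicting (3). ∎

> **CORE INSIGHT**
>
> A chosen initial state can correlate the inputs of a unit by at most $\log q$ nats over an entire orbit. Any lasting correlation must then lie in a low-complexity profile. Under one-way wiring, a unit's future consists of fresh samples of that profile, and Lemma 1 leaves no entropy to pay for the correlation.

## 4A · PHASE DIAGRAM

### Long Orbits Stay Near Mean-Field Recurrence

**Corollary 1 — No Hidden Phases**

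*In the setting of Theorem 1, let $\mathcal R$ be the closure of the set of recurrent points of $\Phi$. The conclusion also holds with $\mathrm{dist}(\rho(t),\mathcal R)$ in place of $\|\rho(t+1)-\Phi(\rho(t))\|_1$.*

*Proof.* Let $\lambda$ be the law of $\rho(\tau)$ for $\tau$ uniform in $\{0,\dots,T-1\}$. Theorem 1 with accuracy $\varepsilon'$ bounds the Wasserstein distance between $\lambda$ and $\Phi_*\lambda$ by $\varepsilon'+2/T$. Any weak limit of laws for which this distance vanishes is $\Phi$-invariant. By Poincaré recurrence, it is supported on $\mathcal R$. Compactness gives the claim. ∎

**Kauffman networks.** Let each unit apply its own uniformly random Boolean function to two copies of the system. The mean-field map for their normalized Hamming distance is $u\mapsto\frac12(1-(1-u)^D)$ [2]. For $D\ge3$, its recurrent points are $0$ and a single $u_*>0$. With high probability, **every** pair of orbits therefore spends almost all of its time at distance near $0$ or $u_*$. This includes orbits on exponentially long cycles.

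**Diluted Hopfield networks.** Theorem 1 also covers the synchronous asymmetric Hebbian model of [3], with fixed in-degree and finitely many random patterns. Each rule simply outputs its unit's pattern bits together with its spin.

### The Mean-Field Map of Attention

Return to (1), with $D\ge3$, $K\ge2$, $\beta\in[1,\infty]$ and all keys i.i.d. $N(0,I_d)$. Fix $\delta>0$ with

$$2eD^{4/3}(5\delta)^{1/3}\le\tfrac12,\qquad\text{and set}\qquad\eta_0=\frac{\delta K^{-D-1}}{8(2D+1)} .\tag{10}$$

Call a bank **good** if its Gram matrix is entrywise within $d/(4D)$ of $dI$. By Bernstein's inequality, a bank is bad with probability at most $2K^2e^{-c_0d/D^2}$, for an absolute constant $c_0>0$.

In a good bank, a most frequent input label outscores every less frequent label by at least $d/(2D)$. Call the choice of a less frequent label a **mistake**. It has probability at most $Ke^{-d/(2D)}$, and it never occurs when $\beta=\infty$.

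Choose $C=C(D,\delta)$ so that these two bounds sum to at most $\eta_0$ whenever $d\ge C\log K$. Assume this condition from now on.

The averaged rule depends only on the input counts and commutes with relabeling. It is therefore within $\eta_0$, in total variation, of plurality with uniformly broken ties.

**Lemma 2 — Any Lead Wins**

*Under these assumptions, for every $\varepsilon>0$ there is $k$ such that $\Phi^k(\rho)_\mu\ge1-\delta/2$ whenever $\rho_\mu\ge\rho_\nu+\varepsilon$ for all $\nu\ne\mu$.*

Amplification estimates of this kind are standard for plurality [12, 13]. We need one that tolerates the perturbation.

*Proof.* Let $\mu$ be the strict leader of $\rho$, and fix $\nu\ne\mu$. Put $s=\rho_\mu+\rho_\nu\ge1/K$ and $u=(\rho_\mu-\rho_\nu)/s$. Let $\Phi^\circ$ be the map of exact plurality. We first show

$$\Phi^\circ_\mu-\Phi^\circ_\nu-u(\Phi^\circ_\mu+\Phi^\circ_\nu)\ge\tfrac12s^Du(1-u^2).\tag{11}$$

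Condition on which inputs lie in $\{\mu,\nu\}$, say $j$ of them, and on the other labels. Let $B(i)$ be the probability that $i$ inputs equal $\mu$, and let $w(i)$ be the probability that $\mu$ then wins. The conditional left side of (11) is

$$\sum_{i>j/2}w(i)\big[(1-u)B(i)-(1+u)B(j-i)\big]-2u\,w(j/2)B(j/2),$$

where the last term is absent for odd $j$. Each bracket is nonnegative, since $B$ is binomial with parameter $(1+u)/2$.

If $w(j/2)>0$, then $w(i)=1$ for $i>j/2$, and $w(j/2)\le\frac12$. The expression is then at least $m_j(u)-u$, where $m_j(u)$ is the bias of a majority of $j$ votes with fair ties. This bias is nondecreasing in $j$, and $m_1(u)=u$. So the expression is always nonnegative.

When $j=D$, which has probability $s^D$, the expression is at least $m_3(u)-u=u(1-u^2)/2$. This proves (11).

Exchanging $\mu$ and $\nu$ moves $\rho^{\otimes D}$ by at most $Du$ in total variation. By relabeling symmetry, $\Phi_\mu-\Phi_\nu$ thus differs from $\Phi^\circ_\mu-\Phi^\circ_\nu$ by at most $2D\eta_0u$. The corresponding sums differ by at most $\eta_0$.

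Let $s',u'$ be the values of $s,u$ at $\Phi(\rho)$, and put $g=(2D+1)\eta_0$. Then $K^{-D}/2\le s'\le1$ and

$$u'\ge u+\frac u{s'}\Big[\tfrac12K^{-D}(1-u^2)-g\Big].$$

If $u\le1-\delta/(2K)$, this gives $u'\ge(1+g)u$. In every case it gives $u'\ge u-\delta/(4K)$.

Hence $\mu$ remains the leader. Each $u$ grows geometrically from at least $\varepsilon$ until it exceeds $1-\delta/(2K)$, and afterwards it stays above $1-\delta/K$. From then on $\rho_\nu\le\delta/(2K)$ for every $\nu\ne\mu$. ∎

## 4B · ARCHITECTURE & GUARANTEES

### Three Inputs per Modality Suffice

Call a state **$\mu$-coherent** if $\rho_\mu\ge1-\delta$.

**Theorem 2 — Binding with Separate Softmaxes**

*Fix $D\ge3$, $\delta$ as in (10), $K\ge2$, $d\ge C(D,\delta)\log K$ and $\beta\in[1,\infty]$. Let all keys be i.i.d. $N(0,I_d)$. Each statement below holds for the dynamics (1) with probability tending to $1$ over the wiring and keys, as $L\to\infty$.*

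*(i) **Coherent states persist.** From every $\mu$-coherent state, with probability at least $1-e^{-\eta_0L}$, one has $\rho_\mu(t)\ge1-4\delta$ for all $t\le e^{\eta_0L}$. If $\beta=\infty$, this holds for all $t$.*

*(ii) **Every chimera yields to a weak cue.** For each fixed $\varepsilon\in(0,1)$, there are $T,k$ independent of $L$ with the following property. Start from any state and choose $\tau$ uniformly in $\{1,\dots,T\}$. At time $\tau$, reset each modality independently, with probability $\varepsilon$, to a currently most frequent label $\mu$. Then the state at time $\tau+k$ is $\mu$-coherent with probability at least $1-\varepsilon$.*

*(iii) **Thermal noise replaces the cue.** Let $\beta<\infty$ and fix $\gamma>0$. From every state, a coherent state is reached within $e^{\gamma L}$ steps with probability at least $1-e^{-L}$. The stationary law gives mass at least $1-2e^{-\eta_0L}$ to the states with $\max_\mu\rho_\mu\ge1-4\delta$.*

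*Proof of (i).* Let $N(U)$ be the set of modalities with at least two inputs in $U$, counted with multiplicity. With high probability,

$$|U\cap N(U)|\le\tfrac23|U|\qquad\text{whenever }|U|\le5\delta L.\tag{12}$$

Indeed, the probability of a violation of size $j$ is at most

$$(eL/j)^j\,2^j\,(Dj/L)^{4j/3}=\big[2eD^{4/3}(j/L)^{1/3}\big]^j .$$

Each term tends to $0$ and is at most $2^{-j}$ by (10), so their sum tends to $0$. With high probability, at most $2\eta_0L$ banks are bad.

Run six steps from a $\mu$-coherent state. Let $E$ consist of the modalities that have a bad bank or make a mistake during these steps. The number of mistakes in good banks is dominated by $\mathrm{Bin}(6L,\eta_0)$. Except with probability $e^{-2\eta_0L}$, we therefore have

$$|E|\le14\eta_0L\le\delta L/64 .$$

Let $B_t$ be the set of modalities not holding $\mu$ at time $t$. Since $D\ge3$, we have $B_{t+1}\subset N(B_t)\cup E$.

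Grow a set $U$ from $B_0\cup E$ by adding elements of $N(U)\setminus U$ one at a time. Every added element lies in $U\cap N(U)$. By (12), the process stops with $|U|\le3|B_0\cup E|\le4\delta L$. The final set contains $B_0,\dots,B_6$.

Put $U_j=B_j\cup\dots\cup B_6$. Then $U_{j+1}\subset(U_j\cap N(U_j))\cup E$, so

$$|B_6|\le(2/3)^6\,4\delta L+3|E|<\delta L .$$

The state is again $\mu$-coherent. A union bound over successive blocks of six steps proves (i). When $\beta=\infty$, good banks make no mistakes and no block fails.

*Proof of (ii).* Take $k$ from Lemma 2. Enlarge the state of each modality by labels $y^{\mu,j}$, for $\mu\in[K]$ and $0\le j\le k$. Update them with fresh randomness:

- $y_a^{\mu,0}(t+1)$ equals $\mu$ with probability $\varepsilon$, and equals $x_a(t+1)$ otherwise;
- $y_a^{\mu,j}(t+1)\sim f_a\big(y^{\mu,j-1}_{a_1}(t),\dots,y^{\mu,j-1}_{a_D}(t)\big)$ for $j\ge1$.

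Given $x(0),\dots,x(\tau)$, the configuration $y^{\mu,k}(\tau+k)$ has the law of the original system $k$ steps after a cue toward $\mu$ at time $\tau$.

The enlarged system has a finite state space and i.i.d. rules. Apply Theorem 1 to it, with accuracy $\varepsilon'$ and horizon $T+k$, where $T\ge k$ is large. Writing $\rho^{\mu,j}$ for the empirical law of $y^{\mu,j}$, we obtain

$$\mathbb E\big\|\rho^{\mu,j}(\tau+j)-\Phi\big(\rho^{\mu,j-1}(\tau+j-1)\big)\big\|_1\le2\varepsilon'\qquad(1\le j\le k).$$

The map $\Phi$ is $D$-Lipschitz in $\ell^1$. Also, $\rho^{\mu,0}(\tau)$ concentrates around $(1-\varepsilon)\rho(\tau)+\varepsilon e_\mu$, where $e_\mu$ is the point mass at $\mu$. Thus

$$\sum_\mu\mathbb E\big\|\rho^{\mu,k}(\tau+k)-\Phi^k\big((1-\varepsilon)\rho(\tau)+\varepsilon e_\mu\big)\big\|_1\le2KkD^k\varepsilon'+o(1).$$

Choose $\varepsilon'$ so that the right side is eventually at most $\varepsilon\delta/2$. With probability at least $1-\varepsilon$, all $K$ errors are then at most $\delta/2$. A most frequent label leads by at least $\varepsilon$ in $(1-\varepsilon)\rho(\tau)+\varepsilon e_\mu$, so Lemma 2 finishes the proof.

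*Proof of (iii).* Apply (ii) with $\varepsilon\le\frac12$. For each initial state, there are a fixed time $\tau\le T$ and a fixed label $\mu$ for which the cued chain is coherent at time $\tau+k$ with probability at least $1/(2K)$.

That chain differs from the uncued chain in one transition, where it uses $(1-\varepsilon)f_a+\varepsilon e_\mu$ instead of $f_a$. By convexity, its relative entropy with respect to the uncued chain is at most

$$\varepsilon\sum_a\log\frac1{\min f_a}\le\varepsilon\sum_a\Big(\log K+2\beta\max_\nu\|k^{(a)}_\nu\|^2\Big)\le\varepsilon C_1L .$$

The last inequality holds with high probability, with $C_1$ independent of $\varepsilon$.

By (2), the uncued chain reaches a coherent state within $T+k$ steps with probability at least $\exp(-2K(\varepsilon C_1L+\log2))$. For small $\varepsilon$ and large $L$, this exceeds $e^{-\gamma L/2}$, uniformly in the initial state. Repeating the attempt $\lfloor e^{\gamma L}/(T+k)\rfloor$ times gives the hitting-time bound.

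For the stationary law, take $\gamma=\eta_0$, apply (i) after the hitting time, and observe the chain at time $\lfloor e^{\eta_0L}\rfloor$. ∎

### Reciprocal Wiring Freezes Chimeras

We use the theorem of Monien and Preis [17]: every cubic graph on $L$ vertices has a bisection cutting at most $(1/6+o(1))L$ edges, uniformly in the graph.

**Proposition 1 — Stable Chimeras on Every Cubic Graph**

*Keep the keys of Theorem 2, with $D=3$ and $\beta=\infty$. Let each modality read its three neighbors in an arbitrary undirected cubic graph. With high probability as $L\to\infty$, there is a state from which two prototypes are each held forever by at least $L/7$ modalities. This remains true if any fixed set of at most $L/30$ modalities is overwritten arbitrarily at all times.*

*Proof.* Give labels $1$ and $2$ to the two sides of such a bisection. On each side, the number of edges exceeds the number of vertices by at least $L/6-o(L)$.

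Delete the overwritten modalities and those with bad banks. The latter number at most $2\eta_0L\le L/1000$. Each deletion lowers the excess by at most $2$, so an excess of at least $L/14$ remains.

Repeatedly deleting vertices of degree at most $1$ does not lower the excess. Since degrees are at most $3$, at least $L/7$ vertices survive on each side. Every survivor has a good bank and two surviving neighbors with its own label, so none of them ever changes. ∎

## 5 · TAKE-HOME

### Conclusions & Future Directions

- **The mean-field recursion extends to attractors.** For synchronous finite-state units with i.i.d. rules and a fixed number of random inputs, it holds on time average from every initial state (Theorem 1).
- **Binding does not require a shared softmax or an energy.** For sampled or hard attention with independent Gaussian banks, $\beta\ge1$ and $K\le e^{d/C}$, three random inputs make coherent states persistent and every chimera unstable as $L\to\infty$ (Theorem 2).
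- **The wiring matters.** With the same banks, fan-in three and hard attention, every large reciprocal graph has robust chimeras (Proposition 1).

**Limits.** The proof gives no explicit bound on $T_0$. Theorem 2 shows that chimeras are unstable, but it does not exclude finely balanced chimeric orbits at $\beta=\infty$. Its load is exponential in $d$, whereas the shared softmax of [1] pools all $Ld$ coordinates.

**Future directions:** Escape from chimeras in $O(\log L)$ steps instead of $e^{o(L)}$ · Continuous soft-attention states · Asynchronous updates · Banks correlated across modalities.
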